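# The Optimal Regret of Controlling a Markov Decision Process through an Abrupt Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Markov decision process (MDP) changes its transition kernel at an unobserved geometric time with mean $1/\rho$. Dahlin, Bose and Veeravalli showed that a state-dependent threshold rule minimizes an approximation of the regret among controllers that switch once. We remove both the approximation and the restriction to one switch. First, we prove threshold optimality for the exact regret, with no mixing assumption. Second, for communicating MDPs whose two kernels have the same support, we determine the least regret of any causal controller as $\rho\to0$. It is bounded, or equals a constant times $\log(1/\rho)$ up to $O(1)$, or equals a constant times $\rho^{-1/2}$ up to $O(\log(1/\rho))$. We identify both constants. In the logarithmic case, an explicit threshold controller is optimal up to $O(1)$. The best single switch typically has twice the optimal regret, and it can be worse by a factor of order $\rho^{-1/2}$.

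## 1. Introduction

A controller designed for one environment accumulates losses once that environment changes. If the change is not announced, the controller must infer it from the states it visits. Its actions then determine both the cost it pays and the evidence it collects. The resulting problem is a partially observed MDP (POMDP), whose hidden state is the current mode.

Dahlin, Bose and Veeravalli [DBV22] study controllers that switch once, from the pre-change optimal policy to the post-change one. Assuming fast mixing and a discount factor near one, they replace the regret by a weighted sum of detection delay and false alarm probability. Their main theorem says that a state-dependent threshold on the posterior minimizes this surrogate. It does not say what minimizes the true regret, and they leave the comparison with the optimal POMDP controller open. We answer both questions. Section 2 describes the model, and Section 3 solves the single-switch problem exactly.

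Quickest change detection (QCD) supplies the background. Shiryaev [Shi78] solved the Bayesian problem for independent data, and Yakir [Yak94] obtained state-dependent thresholds for Markov chains. Ford et al. [FKT+23] later argued that one threshold suffices for that detection risk. Asymptotic theory for dependent data appears in [TV05, FT19], and for controlled observations in [VFM24, HGBV26]. These works minimize delay rather than control cost. For changing systems with unknown models, regret bounds without sharp constants are available; see [AMM23] for MDPs and [MS26] for autoregressive plants. In Section 4, we introduce the constants that govern the problem with known models. Section 5 contains our main result (Theorem 2), which gives the optimal regret over all causal controllers, and measures the loss from switching only once (Theorem 3). Section 6 gives examples.

Besides [DBV22], the nearest work is that of Banerjee, Liu and How [BLH17]. They proposed dividing the posterior into three zones, with an information-seeking policy in the middle one, and we borrow this architecture. Their middle policy maximizes Kullback–Leibler (KL) divergence, their thresholds are tuned numerically, and they prove no regret bound. We identify policies and thresholds that make the architecture optimal up to a constant, and prove the matching lower bound. Section 7 concludes, and the appendices contain the proofs.

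## 2. Formulating the Control Problem

Let $\mathbb X$ and $\mathbb U$ be finite state and action spaces, and let $\mathbb S=\mathbb X\times\mathbb U$. For a pair $z=(x,u)$, mode $i\in\{1,2\}$ has transition kernel $P_i(\cdot|z)$ and stage cost $c_i(z)$. The change point satisfies $\mathbb P\{\Gamma=t\}=\rho(1-\rho)^{t-1}$ for $t\ge1$. The mode is $\Theta_t=1$ for $t<\Gamma$ and $\Theta_t=2$ otherwise.

The system starts at $X_0=x_0$. A causal controller $\pi$ chooses $U_t$, possibly at random, from the states and actions seen so far. With $Z_t=(X_t,U_t)$, the next state has law $P_{\Theta_t}(\cdot|Z_t)$. Costs are not observed, which is immaterial in the case $c_1=c_2$ analyzed in [DBV22]. For $\gamma\in(0,1)$, let
$$J(\pi)=\mathbb E\sum_{t\ge0}\gamma^tc_{\Theta_t}(Z_t).$$

Let $\pi_i:\mathbb X\to\mathbb U$ be discount-optimal in mode $i$. The mode-observing controller uses $\pi_{\Theta_t}$ and has cost $J_{\rm MO}$. Define
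$$\mathcal R(\pi)=J(\pi)-J_{\rm MO},\qquad \mathcal R^\star=\inf_\pi\mathcal R(\pi),\qquad \mathcal R^{\rm sw}=\inf_\tau\mathcal R(\tau).$$
Here a stopping time $\tau\le\infty$ stands for the controller that uses $\pi_1$ before $\tau$ and $\pi_2$ from $\tau$ on. By truncation, requiring $\tau<\infty$ does not change $\mathcal R^{\rm sw}$.

Let $q_t$ be the posterior probability of $\{\Gamma\le t\}$ at time $t$. For $t\geq1$, it equals $p_t+\rho(1-p_t)$, where $p_t$ is the statistic of [DBV22]. Thresholds on $q_t$ and on $p_t$ are therefore interchangeable.

## 3. Minimizing the Exact Regret of a Single Switch

Let $V_2$ be the optimal discounted cost in mode 2. For $i=1,2$, let $Q_i$ be the unique solution of the linear system
$$Q_i(x)=c_1(x,\pi_i(x))+\gamma\sum_yP_1(y|x,\pi_i(x))\big[(1-\rho)Q_i(y)+\rho V_2(y)\big].$$
Define a false alarm price and a delay price by
$$f=Q_2-Q_1,\qquad d(x)=c_2(x,\pi_1(x))+\gamma\sum_yP_2(y|x,\pi_1(x))V_2(y)-V_2(x)\ge0 .$$

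**Proposition 1.** *For every stopping time $\tau$,*
$$\mathcal R(\tau)=\mathbb E\Big[\sum_{t<\tau}\gamma^tq_td(X_t)+\mathbf 1_{\tau<\infty}\gamma^\tau(1-q_\tau)f(X_\tau)\Big].\tag{1}$$

Thus $(q_t,X_t)$ is a sufficient statistic for the true regret. Abbreviate $P_i(y)=P_i(y|x,\pi_1(x))$ and $m_y=qP_2(y)+(1-q)P_1(y)$, and set
$$\mathcal BV(q,x)=\min\Big\{(1-q)f(x),\ qd(x)+\gamma\sum_{y:m_y>0}m_yV\Big(\frac{qP_2(y)+\rho(1-q)P_1(y)}{m_y},y\Big)\Big\}.$$

**Theorem 1.** *For any finite model and any $\rho,\gamma\in(0,1)$, the operator $\mathcal B$ has a unique bounded fixed point $V$. Its iterates converge to $V$ uniformly at rate $\gamma^k$, and $\mathcal R^{\rm sw}=V(0,x_0)$. There are thresholds $q^\circ(x)\in[0,1]$ for which $\tau^\star=\inf\{t:q_t\ge q^\circ(X_t)\}$ attains $\mathcal R^{\rm sw}$.*

Both results are proven in Appendix A. Once (1) is available, Theorem 1 follows from the classical concavity argument for partially observed stopping problems [Lov87].

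## 4. Pricing Information

From here on, we assume the following.

**Assumption 1.** For every $z$, the laws $P_1(\cdot|z)$ and $P_2(\cdot|z)$ have the same support, and $P_1\ne P_2$. The MDP is communicating: every state can be reached from every other under some policy.

We study $\rho\to0$ with $1-K\rho\le\gamma<1$, for a fixed $K>0$. Put
$$\ell=\log(1/\rho),\qquad\beta=\gamma(1-\rho),\qquad\omega=\mathbb E\gamma^\Gamma=\frac{\gamma\rho}{1-\beta}.$$
Then $\rho\le1-\beta\le(K+1)\rho$ and $\gamma/(K+1)\le\omega\le1$. All estimates are for sufficiently small $\rho$. Positive constants $C,c$, and those in $O(\cdot)$, depend only on the kernels, the costs and $K$.

For $h:\mathbb X\to\mathbb R$, write $\nabla_ih(z)=\sum_yP_i(y|z)h(y)-h(x)$. For $\mathbb A\subseteq\mathbb S$, let $\mathcal M_i(\mathbb A)$ be the polytope of invariant distributions on $\mathbb A$. These are the probability measures $\mu$ on $\mathbb A$ with $\mu(\nabla_ih)=0$ for all $h$. The optimal average cost in mode $i$ is $g_i=\min_{\mu\in\mathcal M_i(\mathbb S)}\mu(c_i)$. For $\gamma$ near one, $\pi_i$ attains $g_i$ from every state [Put94, Chapters 9–10].

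Call $z$ *informative* if
$$I(z):=\sum_yP_2(y|z)\log\frac{P_2(y|z)}{P_1(y|z)}>0.$$
Call $z$ *free* if some minimizer in the definition of $g_1$ charges it, and let $\mathbb F$ be the set of free pairs.

An average of minimizers has support exactly $\mathbb F$. Hence the states $\mathbb X_{\mathbb F}$ occurring in $\mathbb F$ split into closed irreducible classes under uniformly chosen free actions. We call them *free classes*. They are the same in both modes, so some element of $\mathcal M_2(\mathbb F)$ has support $\mathbb F$. For $x$ in a free class $E$, define
$$\delta(x)=\min\{\mu(c_2)-g_2:\mu\in\mathcal M_2(\mathbb F\cap(E\times\mathbb U))\},\qquad\delta=\min_{x\in\mathbb X_{\mathbb F}}\delta(x).$$
This is the least rate of post-change loss for behavior that is optimal before the change.

The least post-change loss per unit of information, using pairs in $\mathbb A$, is
$$\kappa(\mathbb A)=\inf\Big\{\frac{\mu(c_2)-g_2}{\mu(I)}:\mu\in\mathcal M_2(\mathbb A),\ \mu(I)>0\Big\}.$$
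We need two such prices:
$$\kappa_-=\kappa(\mathbb F),\qquad\kappa_+=\kappa(\mathbb S).\tag{2}$$
Each is a linear program after rescaling $\mu$ to have $\mu(I)=1$. We have $\kappa_+\le\kappa_-$ and $\kappa_+<\infty$, while $\kappa_-<\infty$ exactly when some free pair is informative.

A finite $\kappa(\mathbb A)$ is attained at a vertex of $\mathcal M_2(\mathbb A)$. Every vertex is the stationary distribution of a deterministic policy with a single recurrent class (Appendix B). Let $\sigma_-$ and $\sigma_+$ be such policies for $\kappa_-$ and $\kappa_+$. If $\kappa_-=\infty$, take $\sigma_-=\pi_1$.

When no free pair is informative, we need a third constant. Let $\mathbb E_z$ denote expectation over $Y\sim P_1(\cdot|z)$, and put $L=P_2(Y|z)/P_1(Y|z)$. Call $\lambda>0$ *feasible* if some $w:[0,\infty)\times\mathbb X\to\mathbb R$ is nondecreasing in its first argument, has $\sup_{s,x}|w(s,x)|/\log(2+s)<\infty$, and satisfies
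$$w(s,x)\le c_1(z)-g_1+\mathbb E_zw(sL,Y)\qquad(s\ge0,\ z=(x,u)\in\mathbb S),\tag{3}$$
$$w(s',x)-w(s,x)\ge\int_s^{s'}(\lambda-\delta(x)v)\,dv\qquad(0\le s\le s',\ x\in\mathbb X_{\mathbb F}).\tag{4}$$
Let $\lambda^\star$ be the supremum of the feasible $\lambda$. This infinite linear program involves neither $\rho$ nor $\gamma$.

## 5. Optimal Regret over All Causal Controllers

Let $r_t=q_t/(1-q_t)$ be the posterior odds. For $A\in[\rho,1]$, define the controller $\pi^{[A]}$ by
$$U_t=\begin{cases}\sigma_-(X_t),&r_t<A,\\ \sigma_+(X_t),&A\le r_t<1/\rho,\\ \pi_2(X_t),&r_t\ge1/\rho.\end{cases}$$
It may cross either threshold in either direction.

**Theorem 2.** *Under Assumption 1, the following hold.*

*(i) If $\delta=0$, then $\mathcal R^\star=O(1)$.*

*(ii) If $\delta>0$ and some free pair is informative, then*
$$\mathcal R^\star=\omega(\kappa_-+\kappa_+)\log\frac1\rho+O(1),\qquad \mathcal R(\pi^{[1]})=\mathcal R^\star+O(1).$$

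*(iii) If $\delta>0$ and no free pair is informative, then $0<\lambda^\star<\infty$ and*
$$\mathcal R^\star=\frac{\omega\lambda^\star}{\sqrt\rho}+O\Big(\log\frac1\rho\Big),\qquad \mathcal R(\pi^{[\sqrt\rho]})=O(\rho^{-1/2}).$$

The two terms in (ii) have a simple meaning. After the change, the odds must climb from about $\rho$ to about $1/\rho$. Below one, the change is still unlikely, so only free pairs are affordable and information costs $\kappa_-$. Above one, every pair is affordable and information costs $\kappa_+$.

The proof, in Appendix C, works with the occupation measure of the odds. Poisson-equation correctors account for the Markov dynamics, so no mixing approximation is made.

We next evaluate the class of controllers studied in [DBV22].

**Theorem 3.** *Let Assumption 1 hold and $\delta>0$. Suppose that $\pi_1$ has a single recurrent class, with stationary distribution $\mu_{1|2}$ on pairs in mode 2. If $\mu_{1|2}(I)>0$, then*
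$$\mathcal R^{\rm sw}=2\omega\kappa_0\log\frac1\rho+O(1),\qquad\kappa_0=\frac{\mu_{1|2}(c_2)-g_2}{\mu_{1|2}(I)}\ge\kappa_-,$$
*and $\tau=\inf\{t:r_t\ge1/\rho\}$ attains $\mathcal R^{\rm sw}$ up to $O(1)$. If $\mu_{1|2}(I)=0$, then $c/\rho\le\mathcal R^{\rm sw}\le C/\rho$.*

The proof is in Appendix D.

**Corollary 1.** *Let Assumption 1 hold and $\delta>0$. Suppose that each mode has a unique optimal invariant distribution, and that each of these charges an informative pair. Then the controller that uses $\pi_1$ when $q_t<1/2$ and $\pi_2$ otherwise has regret $\mathcal R^\star+O(1)$. Moreover, $\mathcal R^{\rm sw}/\mathcal R^\star\to2$.*

Indeed, each $\pi_i$ then has one recurrent class, and $\mathbb F$ consists of the recurrent pairs of $\pi_1$. So $\kappa_-=\kappa_0>0$ and $\kappa_+=0$, and we may take $\sigma_-=\pi_1$ and $\sigma_+=\pi_2$. In this typical case, every single-switch rule, including that of [DBV22], asymptotically has at least twice the optimal regret.

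These constants have relatives in earlier work. Trading cost against KL divergence through a linear program is the idea behind the bound of Graves and Lai [GL97] for a fixed unknown parameter. Second-order efficient sequential design was studied by Keener [Kee84]. Khasminskii and Zeitouni [KZ96] found the analogous logarithmic law for filtering an uncontrolled, slowly switching chain. The square-root order is familiar from switching bandits [GM11], and paying for observations is the subject of [BV12, DS15]. In Theorem 2, the actions govern the state, the cost and the information at once.

## 6. Examples

### 6.1 A Three-Action System

Let $\mathbb X=\{0,1\}$ and $\mathbb U=\{1,2,3\}$. Suppose that costs and transition probabilities depend only on the action and the mode, and that all transition probabilities are positive. Let action $i$ be the unique minimizer of $c_i$, and put $\Delta(u)=c_2(u)-c_2(2)$. Then
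$$\delta=\Delta(1),\qquad\kappa_-=\kappa_0=\frac{\Delta(1)}{I(1)},\qquad\kappa_+=\min_{u:I(u)>0}\frac{\Delta(u)}{I(u)}.$$

- If $I(1),I(2)>0$, a single switch asymptotically doubles the regret.
- If $I(1),I(3)>0=I(2)$, the limit of $\mathcal R^{\rm sw}/\mathcal R^\star$ takes every value in $[1,2)$ as $\Delta(3)$ varies. The best middle action need not be the most informative one.
- If $I(1)=0<I(3)$, then $\mathcal R^{\rm sw}$ has order $1/\rho$ and $\mathcal R^\star$ has order $\rho^{-1/2}$.

### 6.2 A System with One Costly Test

Suppose that $\delta>0$, that $\mathbb X$ is a single free class, and that the only informative pair is $z^\circ\notin\mathbb F$. Let $h_1$ solve $c_1-g_1+\nabla_1h_1=0$ on $\mathbb F$; it is unique up to a constant. The price of one test is $a=(c_1-g_1+\nabla_1h_1)(z^\circ)>0$.

Let $\Lambda_n$ be the product of $n$ independent copies of $L$ under $\mathbb E_{z^\circ}$. Put $N=\min\{n\ge1:\Lambda_n\le1\}$ and $m_j=1-\mathbb E\Lambda_N^j$.

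**Proposition 2.** *In this setting, $\lambda^\star=\sqrt{2\,\delta\,a\,m_2\,\mathbb EN}\,/\,m_1$.*

The proof is in Appendix E.

## 7. Conclusions

Threshold switching remains optimal among single-switch controllers when the surrogate of [DBV22] is replaced by the true regret. That class is generally suboptimal, however, and Theorems 2 and 3 quantify the loss.

Several questions remain. In case (iii), we determine the sharp constant, but our explicit controller is only shown to have the optimal order. Our asymptotic results do not cover kernels with different supports, repeated changes, or unknown models.

## Appendices

### A. Proofs of Proposition 1 and Theorem 1

Let $M_t=Q_1(X_t)\mathbf 1_{t<\Gamma}+V_2(X_t)\mathbf 1_{t\ge\Gamma}$, so that $M_0=J_{\rm MO}$. Condition on the history and on $\Theta_t$. While $\pi_1$ is in use, the conditional mean of $c_{\Theta_t}(Z_t)+\gamma M_{t+1}-M_t$ is $d(X_t)\mathbf 1_{t\ge\Gamma}$. The conditional cost of using $\pi_2$ from time $t$ on is $M_t+f(X_t)\mathbf 1_{t<\Gamma}$. Telescoping up to $\tau$, and replacing the indicators by their posterior probabilities, proves (1).

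The process $(q_t,X_t)$ is Markov, and $\mathcal B$ is the Bellman operator of the discounted stopping problem (1). It is a $\gamma$-contraction in the supremum norm. Its fixed point is therefore the value function, and it is optimal to stop when the first term attains the minimum.

Iterate $\mathcal B$ from $(1-q)f(x)$. Each summand in $\mathcal BV$ is the perspective of $V(\cdot,y)$, evaluated at affine functions of $q$. Hence every iterate is continuous and concave in $q$. Since $d\ge0$, every iterate also vanishes at $q=1$. These properties pass to $V$.

The continuation cost minus the stopping cost is thus continuous and concave, and equals $d(x)\ge0$ at $q=1$. It is nonnegative exactly on an interval $[q^\circ(x),1]$. ∎

### B. Preliminary Estimates

We use four facts about finite MDPs.

**(F1)** *A vertex $\mu$ of $\mathcal M_i(\mathbb A)$ is the stationary distribution of a deterministic policy with one recurrent class.* At each state charged by $\mu$, choose an action charged by $\mu$. These states form a closed set, so it contains a recurrent class. The stationary distribution of that class has support within that of $\mu$, and so equals the vertex $\mu$. Outside the class, choose actions along shortest paths to it. Recurrent classes are the same in both modes.

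**(F2)** *If $\mu(F)\ge0$ for all $\mu\in\mathcal M_i(\mathbb A)$, then $F+\nabla_ih\ge0$ on $\mathbb A$ for some $h$.* This is Farkas' lemma.

**(F3)** *There are $h_1,h_2$ such that the gaps $a_i=c_i-g_i+\nabla_ih_i$ are nonnegative, and $a_1$ vanishes exactly on $\mathbb F$.* Nonnegativity is (F2). The rest follows from strict complementarity [GT56]: a solvable linear program has an optimal primal–dual pair in which, for each primal variable, exactly one of that variable and its dual slack is positive. In particular, $a_1\ge c$ off $\mathbb F$.

**(F4)** *If $h\le\varepsilon+Ph$ for a transition matrix $P$ and $\varepsilon\geq0$, and a set is hit in expected time at most $C$ from every state, then $h$ exceeds its maximum on that set by at most $C\varepsilon$.* This is optional stopping.

Summation by parts gives, for $m<n\le\infty$,
$$\Big|\sum_{m\le t<n}\gamma^t\big(h(X_{t+1})-h(X_t)\big)\Big|\le2\gamma^m\|h\|_\infty.\tag{5}$$

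Define $G(\pi)=\mathbb E\sum_t\gamma^ta_{\Theta_t}(Z_t)\geq0$. Applying (5) before and after $\Gamma$ gives $J(\pi)=\mathbb E\sum_t\gamma^tg_{\Theta_t}+G(\pi)+O(1)$. The same holds for the mode-observing controller. Its $G$ is bounded, by (5) and because (F2) gives $a_i\le\nabla_ih$, for some $h$, on the pairs used by $\pi_i$. Hence, uniformly in $\pi$,
$$\mathcal R(\pi)=G(\pi)+O(1).\tag{6}$$

Fix $b\ge2$ such that $1/b\le L\le b$ always. Note that $\mathbb E_zL=1$ and $\mathbb E_zL\log L=I(z)$. Let $L_{t+1}$ be the likelihood ratio of the transition from time $t$. Bayes' rule gives
$$r_0=0,\qquad r_{t+1}=T(r_tL_{t+1}),\qquad T(v)=\frac{v+\rho}{1-\rho}.$$
In particular, $r_t\ge\rho$ for $t\ge1$.

Let $\mathbb E_1$ denote expectation when the mode never changes. For a given controller, put
$$\langle F\rangle=\mathbb E_1\sum_t\beta^tF(r_t,Z_t)=\mathbb E\sum_{t<\Gamma}\gamma^tF(r_t,Z_t).$$
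The corresponding sum over $t\ge\Gamma$ is $\langle rF\rangle$. Thus $G=\langle a_1+ra_2\rangle$, $\langle1\rangle=1/(1-\beta)$, and $\langle r\rangle<\infty$. For $H$ of at most linear growth in $r$, telescoping gives
$$H(0,x_0)+\big\langle\beta\,\mathbb E_zH(T(rL),Y)-H(r,x)\big\rangle=0.\tag{7}$$

If $\varphi$ is concave and nondecreasing with $\varphi(0)=0$, then
$$\beta\varphi(v)\le\beta\varphi(T(v))\le\gamma\varphi(v+\rho)\le\varphi(v)+\gamma\varphi(\rho).\tag{8}$$
Write $D_\varphi(r,z)=\varphi(r)-\mathbb E_z\varphi(rL)$. For $0<A\le B$, let
$$\varphi_{A,B}(r)=\int_A^B\min(r,v)\,\frac{dv}v.$$
Its second derivative is $-1/r$ on $(A,B)$ and zero outside. So $\varphi_{A,B}$ is concave and $\varphi_{A,B}+r\log r$ is convex. Jensen's inequality yields
$$0\le D_{\varphi_{A,B}}\le rI\,\mathbf 1_{r<bB},\qquad D_{\varphi_{A,B}}=rI\ \text{ if }bA\le r\le B/b.\tag{9}$$

Let $\iota=\mathbf 1_{I>0}$, so that $cI\le\iota\le CI$. The next two lemmas need only the common-support condition.

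**Lemma 1.** *For every controller and $0<A\le B$,*
$$\langle rI\,\mathbf 1_{A\le r\le B}\rangle\le\omega\log(B/A)+C,\qquad\langle\iota\,\mathbf 1_{r\ge A}\rangle\le C/A,\qquad\langle\iota\sqrt{\rho r}\rangle\le C.$$

*Proof.* Equations (7) and (8) give $\langle D_\varphi\rangle\le\omega\varphi(\rho)/\rho$. Take $\varphi=\varphi_{A/b,bB}$ and use (9) to get the first bound. It implies $\langle\iota\mathbf 1_{A\le r\le2A}\rangle\le C/A$. Summing over dyadic bands starting at $A$, and at $\rho$ with weight $\sqrt{\rho r}$, gives the other two bounds. ∎

**Lemma 2.** *Let $A,\eta\in(0,1]$. Let $\psi(r)$ be $r$, or $\min(r,A)$, or*
$$e_\eta(r):=\min\{\eta r,\sqrt{\rho r},\eta\}.$$
*Then $|\langle\psi\nabla_2h\rangle|\le C\|h\|_\infty$ for every controller, with $C$ independent of $A$ and $\eta$.*

*Proof.* For $\psi=r$, apply (5) from time $\Gamma$. In the other cases, $\psi\le1$ and $\psi(\rho)\le\rho$, so (8) gives $|\beta\psi(T(v))-\psi(v)|\le C\rho$. Taking $H=\psi h$ in (7) yields
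$$\big|\big\langle\mathbb E_z[\psi(rL)h(Y)]-\psi(r)h(x)\big\rangle\big|\le C\|h\|_\infty.$$
The integrand differs from $\psi\nabla_2h$ by $\mathbb E_z[(\psi(rL)-L\psi(r))h(Y)]$, whose absolute value is at most $2b\,\iota\,\psi(r)\|h\|_\infty$. For $\psi=\min(r,A)$, this difference also vanishes when $r<A/b$. The last two bounds of Lemma 1 finish the proof. ∎

### C. Proof of Theorem 2

By (6), we may work with $G$.

If $\delta=0$, some vertex $\mu$ of $\mathcal M_2(\mathbb F)$ has $\mu(a_2)=0$. Both gaps vanish on the recurrent pairs of the policy given by (F1). By (F2) and (5), this policy has $G\le C$, which proves (i).

For $\delta>0$, we proceed in five steps.

(a) We bound the regret of the explicit controllers.

(b) We prove the matching lower bound in (ii).

(c) We show that every feasible $\lambda$ gives a lower bound in (iii).

(d) We estimate the rescaled value function in (iii).

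(e) We turn that function into a solution of (3)–(4), which gives the upper bound in (iii).

#### • Step (a). Bounding the regret of $\pi^{[A]}$

Take $A=1$ in case (ii) and $A=\sqrt\rho$ in case (iii). Apply (F2) to the pairs used in each zone. Up to a term $\nabla_ih$, with $h$ depending on the zone and the mode, we obtain the following upper bounds.

| Zone | Bound on $a_1$ | Bound on $a_2$ |
|---|---|---|
| $r<A$ | $0$ | $\kappa_-I$ in (ii), $C$ in (iii) |
| $A\le r<1/\rho$ | $C\iota$ | $\kappa_+I$ |
| $r\ge1/\rho$ | $C$ | $0$ |

The bounds on $a_1$ use that the recurrent pairs of $\sigma_-$ are free, and that the single recurrent class of $\sigma_+$ contains an informative pair.

We first bound the omitted $\nabla_ih$ terms. A move to a lower zone at time $t$ requires $\iota(Z_t)=1$ and $r_t\in[A,bA)\cup[1/\rho,b/\rho)$. Let $\zeta(r_t,Z_t)$ indicate this event. By Lemma 1,
$$\mathbb E\sum_t\gamma^t\zeta(r_t,Z_t)=\langle(1+r)\zeta\rangle\le C/A.$$
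Cut time at $\Gamma$ and after each downward move. Each piece consists of at most three intervals of constant zone and mode. By (5), the omitted terms contribute at most $C/A$.

Next, let $\nu=\inf\{t:r_t\ge1/\rho\}$. Then $\mathbb P\{\nu<\Gamma\}=\mathbb E[(1-q_\nu)\mathbf 1_{\nu<\infty}]\le\rho$. Memorylessness gives
$$\langle\mathbf 1_{r\ge1/\rho}\rangle\le\mathbb E(\Gamma-\nu)_+\le1.\tag{10}$$

In case (ii), the table, Lemma 1 and (10) give $G(\pi^{[1]})\le\omega(\kappa_-+\kappa_+)\ell+C$. In case (iii), we also use $\langle r\mathbf 1_{r<A}\rangle\le A/\rho$. For every initial state,
$$G(\pi^{[\sqrt\rho]})\le C(1/A+A/\rho+\ell)\le C/\sqrt\rho.\tag{11}$$

#### • Step (b). Proving the logarithmic lower bound

We state the bound in a form that also serves Theorem 3.

**Lemma 3.** *Consider a finite model with common supports, not necessarily communicating, and costs $a_1,a_2\ge0$. Let $\delta>0$ and $0\le k_+\le k_-<\infty$ satisfy*
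$$\mu(a_2)\ge\max\{\delta,k_-\mu(I)\}\ \text{ on }\mathcal M_2(\{a_1=0\}),\qquad\mu(a_2)\ge k_+\mu(I)\ \text{ on }\mathcal M_2(\mathbb S).$$
*Then every controller has $G\ge\omega(k_-+k_+)\ell-C$.*

*Proof.* By (F2), there are $h_-,h_+,h_0$ and $C_0\ge1$ such that, on all pairs,
$$\xi:=a_2+C_0a_1+\nabla_2h_--k_-I\ge0,\qquad a_2+\nabla_2h_+\ge k_+I,\qquad a_2+C_0a_1+\nabla_2h_0\ge\delta.$$
Put $\varepsilon=1/C_0$ and $\psi=\min(r,\varepsilon)$. Then $a_1+ra_2\ge\psi(a_2+C_0a_1)+(r-\psi)a_2$. By Lemma 2,
$$G\ge\langle\psi\xi\rangle+\big\langle(k_+r+(k_--k_+)\psi)I\big\rangle-C.\tag{12}$$

We bound the two terms separately. Fix $\eta\in(0,1]$, to be chosen below. Multiply the inequality $\delta\le\xi+k_-I+\nabla_2(h_0-h_-)$ by $e_\eta$. Lemmas 1 and 2 give $\delta\langle e_\eta\rangle\le\langle e_\eta\xi\rangle+C$. Since $e_\eta\le(\eta/\varepsilon)\psi$,
$$\langle\psi\xi\rangle\ge\frac{\varepsilon\delta}\eta\langle e_\eta\rangle-\frac C\eta.\tag{13}$$

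For the second term, let
$$\varphi=k_+\varphi_{\rho,\eta^2/\rho}+(k_--k_+)\varphi_{\rho,\varepsilon/b}.$$
By (9), that term is at least $\langle D_\varphi\rangle$. Also, $\varphi'(0)=(k_-+k_+)\ell-C_\eta$, where $C_\eta$ does not depend on $\rho$. Concavity gives
$$\beta\varphi(T(v))-\varphi(v)\ge\beta\rho\varphi'(0)-\rho\big[\varphi'(0)-\varphi'(v+\rho)\big]-(1-\beta)\varphi(v).\tag{14}$$

The first subtracted term is at most $k_-\rho\log(1+v/\rho)\le k_-\sqrt{\rho v}$. It is also at most $\rho\varphi'(0)\le\eta$ for small $\rho$. For the second, $\varphi_{A,B}(v)\le\min\{2\sqrt{vB},B\}$ gives $\rho\varphi(v)\le2k_-\min\{\sqrt{\rho v},\eta\}$ for small $\rho$.

Moreover,
$$\min\{\sqrt{\rho r},\eta\}\le e_\eta(r)+\rho/\eta,$$
because $\eta r<\sqrt{\rho r}$ forces $\sqrt{\rho r}<\rho/\eta$. So at $v=rL\le br$, the subtracted terms in (14) total at most $C_1(e_\eta(r)+\rho/\eta)$, with $C_1>0$ independent of $\eta$. Now (7) yields
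$$\langle D_\varphi\rangle=\big\langle\mathbb E_z[\beta\varphi(T(rL))-\varphi(rL)]\big\rangle\ge(1-\rho)\omega\varphi'(0)-C_1\langle e_\eta\rangle-C_1/\eta.$$
Choose $\eta=\min\{1,\varepsilon\delta/C_1\}$. Substituting this bound and (13) into (12) leaves $\langle e_\eta\rangle$ with a nonnegative coefficient, which proves the lemma. ∎

Taking $k_\pm=\kappa_\pm$ completes case (ii).

#### • Step (c). Proving the square-root lower bound

From now on, no free pair is informative. Subtracting $h_1$ from $w$ leaves (4) unchanged and turns (3) into
$$w(s,x)\le a_1(z)+\mathbb E_zw(sL,Y).\tag{15}$$
Let $a_{\min}>0$ be the minimum of $a_1$ off $\mathbb F$. The function $a_{\min}\min(s,1)$ satisfies (15) and (4) with $\lambda=\min(a_{\min},\delta)$. Thus $\lambda^\star>0$.

Let $\lambda$ be feasible, with $w$ normalized as in (15). The constants in this step depend on neither. We claim that
$$w(s,x)-w(s_0,y)\le C\log(2+s/s_0)\qquad(s\ge0,\ s_0>0,\ x,y\in\mathbb X).\tag{16}$$

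Start at $x$, choose actions uniformly in mode 1, and put $\Lambda_n=L_1\cdots L_n$. The matrix with entries $|\mathbb U|^{-1}\sum_u\sqrt{P_1(x''|x',u)P_2(x''|x',u)}$ is irreducible and substochastic, and one of its row sums is below one. Hence $\mathbb E_1\sqrt{\Lambda_n}\le Ce^{-cn}$.

Let $N$ be the first $n$ with $s\Lambda_n\le s_0$ and $X_n=y$. If $N>2n$, then either $s\Lambda_j>s_0$ for some $j\ge n$, or the chain avoids $y$ during $[n,2n]$. Therefore
$$\mathbb P_1\{N>2n\}\le C\big(1+\sqrt{s/s_0}\big)e^{-cn},$$
and $\mathbb E_1N\le C\log(2+s/s_0)$. Iterate (15) up to $\min(N,n)$ and let $n\to\infty$. Since $|w(s\Lambda_n,X_n)|$ grows at most linearly in $n$, the event $\{N>n\}$ contributes nothing in the limit. This proves (16).

Define
$$\Xi(r,z)=\mathbb E_zw(T(rL)/\sqrt\rho,Y)-w(r/\sqrt\rho,x),\qquad w_t=w(r_t/\sqrt\rho,X_t).$$
We have $r_1=\rho/(1-\rho)$ and $\mathbb E_1(1+r_t)=(1-\rho)^{-t}$. By (16) and Jensen's inequality, $\mathbb E_1(w_{t+1}-w_1)\le C(\ell+\rho t)$. Summation by parts gives
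$$\langle\Xi\,\mathbf 1_{r>0}\rangle=(1-\beta)\sum_{t\ge1}\beta^t\,\mathbb E_1(w_{t+1}-w_1)\le C\ell.\tag{17}$$

Put $\psi=\min(r,\lambda\sqrt\rho/\delta)$, with $\rho$ small enough that $\lambda\sqrt\rho\le\delta$. By (15) and (F4), $w(s,\cdot)$ is constant on each free class. For $z\in\mathbb F$, we have $L=1$ and $T(r)\ge r+\rho$. So (4) and monotonicity give
$$\Xi\ge\max\{0,\lambda\sqrt\rho-\delta(x)r-C\rho\}\ge\lambda\sqrt\rho-\delta(x)\psi-C\rho.$$
For $z\notin\mathbb F$, (15) and monotonicity give $\Xi\ge-a_1$.

By (F2), choose $h$ with $a_2+\nabla_2h\ge\delta(x)$ on $\mathbb F$. Since $a_1\ge a_{\min}$ off $\mathbb F$, every pair satisfies
$$\Xi+(1+C\lambda\sqrt\rho)a_1+\psi(a_2+\nabla_2h)\ge\lambda\sqrt\rho-C\rho.$$
Apply $\langle\,\cdot\,\mathbf 1_{r>0}\rangle$, and use (17) and Lemma 2. For every controller,
$$(1+C\lambda\sqrt\rho)\,G\ge(1-\rho)\frac{\omega\lambda}{\sqrt\rho}-C\ell.$$
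Comparing with (11) as $\rho\to0$ shows that $\lambda\le C$, so $\lambda^\star<\infty$. Letting $\lambda\uparrow\lambda^\star$ then gives $G\ge\omega\lambda^\star/\sqrt\rho-C\ell$.

#### • Step (d). Estimating the value function

Let $W(r,x)$ be the infimum of $\mathbb E_1\sum_t\beta^t(a_1(Z_t)+r_ta_2(Z_t))$ when $r_0=r$ and $X_0=x$. Thus $\inf_\pi G=W(0,x_0)$. For a fixed history-dependent policy, the cost is affine and nondecreasing in $r$. Hence $W(\cdot,x)$ is concave and nondecreasing. It satisfies the Bellman equation
$$W(r,x)=\min_u\{a_1(z)+ra_2(z)+\beta\,\mathbb E_zW(T(rL),Y)\}.\tag{18}$$

By (11), $W(0,x)\le C/\sqrt\rho$. Using $\pi_2$ forever gives $W(r,x)\le C(1/\rho+r)$, since the coefficient of $r$ is the discounted sum of the gaps of $\pi_2$ in mode 2.

We need a bound on the slope of $W$. Put $\rho'=T(0)$ and $S(x)=W(\rho',x)-W(0,x)\ge0$. Let $\sigma(x)$ attain the minimum in (18) at $r=0$.

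Average that equality over the mode-1 stationary distribution $\mu$ of a recurrent class of $\sigma$. This gives $\beta\mu(S)\le(1-\beta)\mu(W(0,\cdot))\le C\sqrt\rho$. There are finitely many deterministic policies, so $S\le C\sqrt\rho$ on all recurrent states of $\sigma$.

Next, use the action $\sigma(x)$ at $r=\rho'$. Since $T(\rho'L)=\rho'+\rho'L/(1-\rho)$, concavity gives
$$S(x)\le C\rho+\sum_yP_2(y|x,\sigma(x))S(y).$$
By (F4), $S\le C\sqrt\rho$ everywhere. The slope of $W$ on $[\rho',\infty)$ is therefore at most $C/\sqrt\rho$.

Define
$$m=\min_xW(0,x),\qquad\lambda_\rho=\frac{(1-\beta)m}{\sqrt\rho}\le C,\qquad v(s,x)=W(T(\sqrt\rho\,s),x)-m.$$
Then $v$ is nonnegative, concave and $C$-Lipschitz in $s$. With $s^+=(s+\sqrt\rho)/(1-\rho)$, equation (18) gives
$$v(s,x)+\sqrt\rho\,\lambda_\rho\le a_1(z)+\sqrt\rho\,s^+a_2(z)+\mathbb E_zv(s^+L,Y).\tag{19}$$
The Lipschitz bound then yields
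$$v(s,x)\le a_1(z)+\mathbb E_zv(sL,Y)+C\sqrt\rho\,(1+s).\tag{20}$$

Apply (F4) to (20) twice. At $s=0$ with uniformly chosen actions, it shows that $v(0,\cdot)$ has bounded oscillation. Together with $S\le C\sqrt\rho$, this gives
$$W(0,x_0)\le m+C.\tag{21}$$
With uniformly chosen free actions, it shows that $v(s,\cdot)$ oscillates by at most $C\sqrt\rho(1+s)$ on each free class.

#### • Step (e). Constructing a feasible function

Fix a constant $M\ge1$ such that $M\delta\ge\lambda_\rho$ for all small $\rho$. We modify $v$ five times to remove the error in (20).

*Averaging on free classes.* For each free class $E$, let $\mu_E$ attain the minimum defining $\delta(x)$. Put $v_1(s,x)=\mu_E(v(s,\cdot))$ for $x\in E$, and $v_1=v$ off $\mathbb X_{\mathbb F}$. Then $v_1$ satisfies (15) on $\mathbb F$. By the oscillation bound, it satisfies (20) everywhere with a larger $C$.

Averaging (19) over $\mu_E$ gives $v_1(s^+,x)-v_1(s,x)\ge\sqrt\rho(\lambda_\rho-\delta(x)s^+)$. For $s\le M$, we have $s^+-s=\sqrt\rho(1+O(\sqrt\rho))$. By concavity, the right derivative satisfies
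$$\partial_sv_1(s,x)\ge\lambda_\rho-\delta(x)s-C\sqrt\rho\qquad(s\le M,\ x\in\mathbb X_{\mathbb F}).\tag{22}$$

*Shrinking.* Put $v_2=(1-C_2\sqrt\rho)v_1$. Since $a_1\ge a_{\min}$ off $\mathbb F$, a large constant $C_2$ makes $v_2$ satisfy (15) for all pairs when $s\le bM$. Bounds (20) and (22) persist.

*Correcting uninformative pairs.* Consider the polyhedron of functions $h$ with $h(x)\le a_1(z)+\mathbb E_zh(Y)$ for all uninformative $z$. It contains zero and does not depend on $s$ or $\rho$. Hoffman's theorem [Hof52] states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

Let $v_3(s,\cdot)$ be the Euclidean projection of $v_2(s,\cdot)$ onto this polyhedron. Then $|v_3-v_2|\le C\sqrt\rho(1+s)$, and $v_3=v_2$ for $s\le bM$. Thus $v_3$ satisfies (15), except possibly when $z$ is informative and $s>M$. There the violation is at most $C\sqrt\rho\,s$.

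*Correcting informative pairs.* Let $\chi(s)=\int_{1/b}^\infty(s-t)_+\,dt/t$. This function is convex and nondecreasing, and $\chi(s)\le s\log(1+bs)$. For $s\ge1$, it satisfies $\mathbb E_z\chi(sL)-\chi(s)=sI(z)$. Put
$$v_4(s,x)=v_3(s,x)+C_3\sqrt\rho\,\chi(s)-C_4\sqrt\rho\,\ell s.$$
For a large constant $C_3$, this function satisfies (15) everywhere. The linear term has no effect on (15), because $\mathbb E_zL=1$.

Let $\bar s=\rho^{-3/2}$. On $[\bar s/b,\bar s]$, the first two terms of $v_4$ total at most $C\ell/\rho$, since $W\le C(1/\rho+r)$. For a large constant $C_4$, we therefore have
$$v_4(s,x)\le0\le v_4(0,x)\qquad(\bar s/b\le s\le\bar s).\tag{23}$$

*Restoring monotonicity.* Define
$$w(s,x)=\sup\{v_4(t,x):0\le t\le\min(s,\bar s)\}.$$
This function is bounded and nondecreasing. By (23), the supremum may be restricted to $t\le\bar s/b$. For such $t\le s$, we have $tL\le\min(sL,\bar s)$, so
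$$v_4(t,x)\le a_1(z)+\mathbb E_zv_4(tL,Y)\le a_1(z)+\mathbb E_zw(sL,Y).$$
Hence $w$ satisfies (15).

Put $\lambda=\lambda_\rho-C\sqrt\rho\,\ell$ with $C$ large, and suppose that $\lambda>0$. For $x\in\mathbb X_{\mathbb F}$, the function $v_4(\cdot,x)$ is Lipschitz on $[0,M]$, and its derivative is at least $\lambda-\delta(x)s$ by (22). So $w=v_4$ on $[0,\lambda/\delta(x)]\subseteq[0,M]$, and (4) holds there. Beyond that interval, the integrand in (4) is negative and monotonicity suffices. Thus $\lambda$ is feasible.

Whatever the sign of $\lambda$, we conclude that $\lambda_\rho\le\lambda^\star+C\sqrt\rho\,\ell$. By (21),
$$\inf_\pi G\le m+C=\frac{\omega\lambda_\rho}{\gamma\sqrt\rho}+C\le\frac{\omega\lambda^\star}{\sqrt\rho}+C\ell.$$
This completes case (iii) and the proof of Theorem 2. ∎

### D. Proof of Theorem 3

The recurrent pairs of $\pi_1$ are free. Hence $\mu_{1|2}(a_2)\ge\delta$, and $\kappa_0\ge\kappa_-$ whenever $\kappa_0$ is defined. No recurrent class of $\pi_2$ uses only free pairs, since that would force $\delta=0$. So there is $d_0>0$ with $\mu(a_1)\ge d_0$ for every mode-1 stationary distribution $\mu$ of $\pi_2$. By (F2) and (5),
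$$G(\tau)\ge\mathbb E\sum_t\gamma^t\big[a_2(Z_t)\mathbf 1_{\Gamma\le t<\tau}+d_0\mathbf 1_{\tau\le t<\Gamma}\big]-C.\tag{24}$$

*The case $\mu_{1|2}(I)>0$.* The expectation in (24) is the functional $G$ of an auxiliary model on $\mathbb X\cup\{\dagger\}$ with two actions. At $x\in\mathbb X$, "continue" follows $\pi_1$ and has gaps $(0,a_2(x,\pi_1(x)))$. The action "stop" leads to the absorbing state $\dagger$ in both modes. Stopping, and every action at $\dagger$, has gaps $(d_0,0)$.

The mode-2 invariant distributions of this model are mixtures of $\mu_{1|2}$ and distributions at $\dagger$. Only $\mu_{1|2}$ has zero pre-change gap. Lemma 3 applies with $k_-=k_+=\kappa_0$ and gives $G(\tau)\ge2\omega\kappa_0\ell-C$.

Conversely, let $\tau=\inf\{t:r_t\ge1/\rho\}$. Then (F2), (5), (10) and Lemma 1 give
$$G(\tau)\le\kappa_0\langle rI\,\mathbf 1_{\rho\le r\le1/\rho}\rangle+C\,\mathbb E(\Gamma-\tau)_++C\le2\omega\kappa_0\ell+C.$$

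*The case $\mu_{1|2}(I)=0$.* The choice $\tau=0$ gives $G\le C/\rho$. For the lower bound, (F2) and (5) let us replace $a_2$ by $\delta$ in (24).

View $\tau$ as a stopping time of the system run under $\pi_1$ forever. Fix a positive-probability path of length $n_0\le|\mathbb X|$ from $x_0$ to the recurrent class. With probability at least $c$, the system follows this path and $\Gamma>n_0$. Given this event, later transitions have the same law in both modes, so $\tau$ and $\Gamma$ are independent.

Let $n=\lceil1/\rho\rceil$. If $\tau\ge2n$ and $\Gamma\le n$, every $t\in[n,2n)$ contributes to (24). If $\tau<2n$ and $\Gamma>3n$, every $t\in[2n,3n)$ does. Both conditions on $\Gamma$ have conditional probability at least $c$, and $\gamma^{3n}\ge c$. Hence $G(\tau)\ge c/\rho-C$.

In both cases, (6) transfers the bounds to the regret. ∎

### E. Proof of Proposition 2

By (F4), any solution of (15) is independent of $x$. So (15) reduces to $w(s)\le a+\mathbb Ew(sL)$. Since $\mathbb E\sqrt L<1$, the time $N$ has a geometric tail, and optional stopping applies to functions of logarithmic growth.

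For feasible $\lambda$ and every $s\ge0$,
$$a\,\mathbb EN\ge w(s)-\mathbb Ew(s\Lambda_N)\ge\lambda m_1s-\tfrac12\delta m_2s^2.$$
Maximizing over $s$ gives $\lambda m_1\le\sqrt{2\delta a m_2\mathbb EN}$.

For the converse, fix $s_*>0$. Let $N_s=\min\{n\ge0:s\Lambda_n\le s_*\}$ and $k(s)=\mathbb E\Lambda_{N_s}^2$. The variable $\Lambda_{N_s}$ is pathwise nonincreasing in $s$, so $k$ is nonincreasing. It equals one on $[0,s_*]$. For $s>s_*$, it satisfies $k(s)\le(s_*/s)^2$ and $k(s)=\mathbb E[L^2k(sL)]$.

Define $w(0)=0$, $w'(s)=\delta\int_s^\infty k$, and $\lambda=w'(0)$. Then $w$ is strictly increasing with logarithmic growth. Also $w'(s)\ge\lambda-\delta s$, with equality on $[0,s_*]$. This gives (4).

Put $\Psi(s)=w(s)-\mathbb Ew(sL)$. Its derivative is Lipschitz and vanishes at zero and at infinity. Almost everywhere,
$$\Psi''(s)=\delta\big(\mathbb E[L^2k(sL)]-k(s)\big).$$
The right side is zero for $s>s_*$ and nonincreasing on $[0,s_*]$. Thus $\Psi'$ vanishes on $[s_*,\infty)$ and is concave, hence nonnegative, on $[0,s_*]$. It follows that $\Psi\le\Psi(s_*)$, with equality on $[s_*,\infty)$. Optional stopping now gives
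$$\Psi(s_*)\,\mathbb EN=w(s_*)-\mathbb Ew(s_*\Lambda_N)=\lambda m_1s_*-\tfrac12\delta m_2s_*^2>0.$$

By scaling, $\Psi(s_*)$ is proportional to $s_*^2$. Choose $s_*$ so that $\Psi(s_*)=a$. Then $\lambda$ is feasible, and
$$\lambda m_1=\frac{a\,\mathbb EN}{s_*}+\frac{\delta m_2s_*}2\ge\sqrt{2\delta a m_2\mathbb EN}.\qquad∎$$
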